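\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{On the Squeezing Attainable by Finite-Level Quantum Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stable linear quantum stochastic system with vacuum inputs, passive scattering and a pure steady state is equivalent to a passive system, so its output is not squeezed. We prove a quantitative, nonlinear counterpart of this fact. Consider a finite-dimensional Markov system with vacuum inputs and arbitrary time-independent Hamiltonian and coupling operators, in a steady state of rank $d$. We show that the noise spectrum of each output quadrature is at least $d^{-c_*}$ times the vacuum level, at every frequency and for every observation time, where $c_*$ is a universal constant. A truncated parametric oscillator reaches $O((\log d/d)^4)$. Hence the greatest steady-state squeezing that such a system of $N$ qubits can emit is $\Theta(N)$ decibels. The best exponent is at least $4$, and we do not determine it.
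\end{abstract}

\noindent{\bf Keywords:} Quantum stochastic systems, squeezed light, steady states, model reduction, quantum filtering, open Markov quantum systems

\section{Introduction}

The steady state of an open quantum system constrains the fields that it can emit. For linear systems this is well understood at one extreme. Building on work on dissipative state preparation \cite{KY12,Yama12} and model reduction \cite{Nurd14}, Techakesari and Nurdin \cite{TN14} showed that, among stable linear systems with passive scattering, those with a pure Gaussian steady state are exactly the symplectic transformations of completely passive systems. When driven by vacuum, such systems emit no squeezing, however strongly they are pumped. More generally, the pure modes of the steady state do not contribute to the output spectrum \cite{LG17}. For nonlinear systems, a pure steady state is a joint eigenvector of the coupling operators \cite{Kraus08}, and the output is coherent.

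Squeezing thus requires a mixed steady state. This paper asks how large the rank of that state has to be. The question is one of model reduction when size is counted in levels rather than oscillators: how small a quantum system can reproduce the noise suppression of a given device? An ideal parametric oscillator squeezes without bound near threshold \cite{CG84}, but it uses infinitely many levels. Resonance fluorescence from a two-level atom squeezes only modestly \cite{CWZ84}.

Earlier limits on squeezing concern particular models, or the internal modes of linear networks \cite{HS20,Mas26}. Fluctuation-response inequalities \cite{GL26} cover nonlinear systems, but they involve response functions and rates of the model. Two results on other quantities are closer in spirit to ours. Baker et al.\ \cite{BSBW21} bound the coherence of a laser by the fourth power of its mean excitation number, assuming that the beam is close to an ideal one. Yang and Renner \cite{YR20} bound the accuracy of the ticks of a clock in terms of its dimension. We know of no earlier positive lower bound on the output noise spectrum that depends on the dimension alone, for general $d$.

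We prove that a finite-dimensional, time-independent Markov system with vacuum inputs, in a steady state of rank $d$, cannot bring the noise of an output quadrature below $d^{-c_*}$ times the vacuum level (Theorem~\ref{thm:main}). There is no assumption on the size of the couplings, the number of channels, the spectral gap, the shape of the spectrum or the noise in the conjugate quadrature. A truncated oscillator shows that polynomial dependence on $d$ is the correct order.

The difficulty is that a system may act on many widely separated time scales, and small amounts of squeezing at each scale multiply. We show that the correlations of the conjugate quadrature, summed over all time scales, are $O(\log d)$. We then build, scale by scale, a statistic of the conjugate quadrature that is sensitive to a displacement of the field. The uncertainty relation converts this sensitivity into the bound. Several ideas are borrowed. Adding Gaussianized variables and applying the arithmetic-geometric mean inequality to their derivatives comes from Rioul's proof of the entropy power inequality \cite{Rioul17}. Conditioning on a random amount of data to remove correlations is the pinning method of \cite{Mon08,RT12}. Summing correlations over geometric scales goes back to Ibragimov \cite{Ibr75}, and Lemma~\ref{lem:matrix} uses a standard polymer expansion.

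Section~\ref{sec:prelim} describes the systems considered. Section~\ref{sec:bound} proves the bound. Section~\ref{sec:app} applies it to finite-level models of a linear squeezer, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\imath=\sqrt{-1}$, and $\Phi$ for the standard normal distribution function. The letter $C$ denotes universal constants that may change from line to line. Relative entropy is $D(\cdot\|\cdot)$ and conditional mutual information is $\cI(\cdot\,;\cdot\mid\cdot)$, both in natural units. We use the chain rule, Pinsker's inequality $\|Q-P\|_1^2\le 2D(Q\|P)$, and
\begin{equation}\label{eq:DV}
\E_QF\le D(Q\|P)+\log\E_Pe^F .
\end{equation}
For a $\sigma$-field $\cG$, the statement $\|F\|_{\cG}\le\sigma$ means that $\E[\exp(F^2/\sigma^2)\mid\cG]\le2$ almost surely. This obeys the triangle inequality. It implies that $F_0=F-\E[F\mid\cG]$ satisfies $\|F_0\|_\cG\le C\sigma$ and $\E[e^{\lambda F_0}\mid\cG]\le e^{C\lambda^2\sigma^2}$ for all real $\lambda$.

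\subsection{The class of finite-level quantum stochastic systems}

A {\em finite-level system} consists of a Hamiltonian $H$ and coupling operators $L_1,\ldots,L_m$ on a finite-dimensional Hilbert space. These are independent of time, and the input fields are in the vacuum state. The generator of the master equation is
\[
\cL\rho=-\imath[H,\rho]+\sum_k\Big(L_k\rho L_k^\dag-\tfrac12\{L_k^\dag L_k,\rho\}\Big).
\]
The system starts in a steady state $\rho$, so $\cL\rho=0$. The steady state need not be unique. A constant unitary scattering matrix has no effect on vacuum inputs, and passive mixing of the outputs can be absorbed in the $L_k$.

Let $\mathcal B(t)$ be the first output field. Its quadratures are $X=\mathcal B+\mathcal B^*$ and $Y=-\imath(\mathcal B-\mathcal B^*)$. Each is a commuting family and so defines a classical process, its homodyne record. The noise spectrum of $X$ over an observation time $T$ is
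\[
\cS_T(\omega)=\frac1T\,\E\left|\int_0^Te^{\imath\omega t}\big(dX(t)-\E\,dX(t)\big)\right|^2 .
\]
It equals $1$ for a coherent field. Its limit as $T\to\infty$ is the usual spectrum $\cS(\omega)$, and $-10\log_{10}\cS(\omega)$ is the squeezing in decibels. Other quadratures are obtained by changing the phase of $L_1$.

Let $d$ be the rank of $\rho$. The support of $\rho$ is invariant under each $L_k$ and under $-\imath H-\frac12\sum_kL_k^\dag L_k$, as one sees from the blocks of $\cL\rho=0$ that involve $\ker\rho$. With vacuum inputs, these operators determine the joint state of system and field. We therefore assume that the Hilbert space has dimension $d$. If $d=1$, the output is coherent and $\cS_T=1$. From now on $d\ge2$.

The record $Y$ has stationary increments, so it extends to the whole time axis. We write $Y_I$ for its increments within an interval $I$, and $Y_{\le t}$, $Y_{\ge t}$ for those within half-lines. Only the following standard properties are needed.

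\begin{proposition}\label{prop:record}
The record $Y$ is a Wiener process plus the integral of a bounded drift. For each $t$, the conditional law of $Y_{\ge t}$ given $Y_{\le t}$ has the form $\tr(\rho_tM_t(\cdot))$, where $\rho_t$ is a $d\times d$ density matrix depending on $Y_{\le t}$ and $M_t$ is a deterministic positive operator-valued measure. Moreover, $\cI(Y_{\le0};Y_{\ge0})\le\log d$.
\end{proposition}

\begin{proof}
For a finite past, the first two statements are those of quantum filtering \cite{BvHJ07,WM10}. By stationarity, the conditional states given longer and longer pasts form a bounded martingale, and $\rho_t$ is its limit. The last statement is Holevo's bound \cite{Hol73}.
\end{proof}

Define $\vartheta(t)=\cI(Y_{\le-t};Y_{\ge0})$ and $\eta(t)=\cI(Y_{\le0};Y_{[0,t]})$. Both are monotone, with values in $[0,\log d]$. For $0<s<t$ the chain rule gives
\begin{equation}\label{eq:chain}
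\cI(Y_{[-t,-s]};Y_{\ge0}\mid Y_{\le-t})=\vartheta(s)-\vartheta(t),\qquad
\cI(Y_{\le0};Y_{[s,t]}\mid Y_{[0,s]})=\eta(t)-\eta(s).
\end{equation}

\section{Squeezing and the rank of the steady state}\label{sec:bound}

\begin{theorem}\label{thm:main}
There is a universal constant $c_*$ such that every finite-level system, in a steady state of rank $d$, satisfies
\[
\cS_T(\omega)\ge d^{-c_*}\qquad\text{for all }T>0\text{ and }\omega\in\mathbb R .
\]
\end{theorem}

Section~\ref{sec:corr} bounds the correlations of $Y$. Section~\ref{sec:stat} introduces operations on statistics of $Y$, and Section~\ref{sec:proof} combines the two.

\subsection{Correlations across time scales}\label{sec:corr}

\begin{definition}\label{def:kappa}
For $0<g<t$, put $\cG=\sigma(Y_{\le-t})$, $Y^-=Y_{[-t,-g]}$ and $Y^+=Y_{[g,t]}$. Let $\kappa(t,g)$ be the supremum of $|\E F^-F^+|$ over functions $F^\pm$ of $(\cG,Y^\pm)$ with $\E[F^\pm\mid\cG]=0$ and $\|F^\pm\|_\cG\le1$.

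Let $V$ be uniform on $[0,1]$ and independent of $Y$, and put $Y^0=Y_{[-g/2,\,Vg/4]}$. Let $\alpha(t,g)$ be the random variable
\[
\sup_{|u^-|,\,|u^+|\le1}\big|\Cov\big(u^-(Y^-),u^+(Y^+)\mid\cG,Y^0,V\big)\big| .
\]
\end{definition}

The last supremum can be taken over a fixed countable family of functions. It is $3$-Lipschitz, in the norm $\|\cdot\|_1$, as a function of the conditional law of $(Y^-,Y^+)$.

We will show that $\alpha$ is large at few scales. The reason is that each such scale doubles the rank of a matrix whose rank cannot exceed $d^2$.

\begin{lemma}\label{lem:matrix}
There is a universal $c_0\in(0,1)$ with the following property. Let $0<r\le1$ and $\delta=c_0r^8$. Let $\xi_l=(\xi_l^-,\xi_l^+)$, $l=1,\ldots,n$, be random elements of $\{\pm1\}^2$ such that
\begin{enumerate}
\item[(a)] each value of $\xi_l$ has probability at least $1/16$ given all the other $\xi_{l'}$;
\item[(b)] $|\Cov(\xi_l^-,\xi_l^+)|\ge r$ for all $l$;
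\item[(c)] $\cI(\xi_l;\xi_{l'}\mid\xi_{l+1},\ldots,\xi_{l'-1})\le\delta^{l'-l}$ for all $l<l'$.
\end{enumerate}
Then the $2^n\times2^n$ matrix $M_n$ of joint probabilities of $(\xi^-_l)_{l\le n}$ and $(\xi^+_l)_{l\le n}$ is invertible.
\end{lemma}

\begin{proof}
Let $p_l$ be the law of $\xi_l$, viewed as a $2\times2$ matrix. Its determinant has modulus at least $r/4$, so $\|p_l^{-1}\|\le4/r$. The joint law factors as
\[
\Prob(x_1,\ldots,x_n)=\prod_lp_l(x_l)\prod_{l<l'}(1+\varphi_{ll'}),\qquad
1+\varphi_{ll'}=\frac{\Prob(x_{l'}\mid x_l,\ldots,x_{l'-1})}{\Prob(x_{l'}\mid x_{l+1},\ldots,x_{l'-1})}.
\]
By (a), each value of the variables between $l$ and $l'$ has probability at least $16^{-(l'-l)}$. So (a), (c) and Pinsker's inequality give $|\varphi_{ll'}|\le256(16\delta)^{(l'-l)/2}\le\zeta^{2(l'-l)}$, where $\zeta=32\delta^{1/4}$. We take $c_0$ small enough that $\zeta\le1/2$.

Expand the second product, and group the chosen intervals $[l,l']$ by the connected components of their union. Separating the component of $n$ gives
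\[
M_n=M_{n-1}\otimes p_n+\sum_{q=1}^{n-1}M_{n-q-1}\otimes w_{n,q},\qquad M_0=1 .
\]
Here $w_{n,q}$ is $p_{n-q}\cdots p_n$ times the sum of $\prod\varphi_{ll'}$ over the families of intervals with union $[n-q,n]$. Such a family has total length at least $q$. Hence each entry of $w_{n,q}$ has modulus at most $\zeta^q\prod_{n-q\le l<l'\le n}(1+\zeta^{l'-l})\le(e\zeta)^q$.

Put $N_n=(p_1^{-1}\otimes\cdots\otimes p_n^{-1})M_n$. Suppressing identity factors, we obtain
\[
N_n=N_{n-1}+\sum_{q=1}^{n-1}N_{n-q-1}\tilde w_{n,q},\qquad\|\tilde w_{n,q}\|\le(8/r)^{q+1}(e\zeta)^q\le8^{-q},
\]
where the last inequality holds for small $c_0$. We claim that $N_n$ is invertible and $\|N_n^{-1}N_{n-1}\|\le2$. If this holds for all smaller indices, then $\|N_{n-1}^{-1}N_{n-q-1}\|\le2^q$. So $N_{n-1}^{-1}N_n$ is within $\sum_{q\ge1}4^{-q}=1/3$ of the identity, which proves the claim.
\end{proof}

For the rest of this subsection, fix $b\ge2$, $0<\varepsilon\le1/2$ and a sequence $t_j=b^{-j}t_0$, $j\ge0$.

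\begin{lemma}\label{lem:few}
For $0<r\le1$,
\[
\sum_{j\ge0}\Prob\big(\alpha(t_j,\varepsilon t_j)>r\big)\le C\log\frac{2}{\varepsilon r}\,\log d .
\]
\end{lemma}

\begin{proof}
Put $\delta=c_0(r/16)^8$. Choose an integer $h\le C\log(2/(\varepsilon r))$ with $\gamma:=8b^{-h}/\varepsilon\le\delta/4$. It suffices to bound by $C\log d$ the sum over any $K$ consecutive members of a residue class modulo $h$. Relabel these scales as $t_1>\cdots>t_K$, let $t_{K+1}$ be the next one, and put $g_l=\varepsilon t_l$.

\smallskip\noindent{\em Nested windows.}
Let $V=(V_1,\ldots,V_K)$ be independent uniform variables on $[0,1]$, independent of $Y$. Define windows $W_l=[c_l-t_l,c_l+t_l]$ by taking $c_1=0$ and letting $W_{l+1}$ begin at $e_l=c_l+V_lg_l/4$. Then $W_{l+1}$ has length $\gamma g_l/4$ and lies in $[c_l,c_l+g_l/2]$.

Let $\cG_l,Y_l^\pm,Y_l^0,\alpha_l$ be the objects of Definition~\ref{def:kappa} centered at $c_l$, with $V_l$ as the uniform variable. Thus $Y_l^0$ ends where $W_{l+1}$ begins. By stationarity, $\alpha_l$ has the law of $\alpha(t_l,g_l)$. Put
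\[
\Pi_l=\sigma(V,\cG_1,Y_1^0,\ldots,Y^0_{l-1}),\qquad\Pi=\Pi_{K+1}.
\]

Let $O_l$ be the record outside $[c_l-g_l/2,c_l+g_l]$. Put $J_l=\cI(O_l;Y_{W_{l+1}}\mid Y_l^0,V)$ and $J_0=0$. Split $O_l$ into its past and future parts and use \eqref{eq:chain}. With $s=V_lg_l/4$ and $w=\gamma g_l/4$, this gives
\[
J_l=\E\big[\eta(g_l/2+s+w)-\eta(g_l/2+s)+\vartheta(g_l-s-w)-\vartheta(g_l-s)\big].
\]
A fixed point lies in $[s,s+w]$ with probability at most $\gamma$. Since $\eta$ and $\vartheta$ are monotone,
\begin{equation}\label{eq:J}
\sum_lJ_l\le\gamma\sum_l\big(\eta(g_l)-\eta(g_l/2)+\vartheta(g_l/2)-\vartheta(g_l)\big)\le2\gamma\log d .
\end{equation}

\smallskip\noindent{\em Reduction to signs.}
Let $\alpha_l'$ be defined like $\alpha_l$, but conditionally on $\Pi_{l+1}$. Choose functions $u_l^\pm$, measurably with respect to $\Pi_{l+1}$, that attain at least half of this supremum. The choice involves $V$ only through $V_1,\ldots,V_l$. Using fresh independent randomness, draw signs $\xi_l^\pm$ with means $u_l^\pm(Y_l^\pm)/2$. Then $|\Cov(\xi_l^-,\xi_l^+\mid\Pi_{l+1})|\ge\alpha_l'/8$.

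Call $l$ {\em active} if $|\Cov(\xi_l^-,\xi_l^+\mid\Pi)|\ge r/16$. By the chain rule,
\[
\cI(Y_l^-,Y_l^+;\cG_l\mid\Pi_{l+1})\le\cI(Y_{W_l};\cG_l\mid\Pi_l)\le J_{l-1},\qquad
\cI(\xi_l;\Pi\mid\Pi_{l+1})\le\cI(\xi_l;Y_{W_{l+1}}\mid\Pi_{l+1})\le J_l .
\]
If $\alpha_l>r$ and $l$ is not active, one of these two changes of conditioning moves a conditional law by at least $r/C$ in $\|\cdot\|_1$. The inequalities of Pinsker and Markov therefore give
\begin{equation}\label{eq:active}
\Prob(\alpha_l>r)\le\Prob(l\text{ is active})+Cr^{-2}(J_{l-1}+J_l).
\end{equation}

\smallskip\noindent{\em Decay of dependence.}
Let $l'=l+2p\le K$ with $p\ge1$, and let $S\subseteq\{l+2,l+4,\ldots,l'-2\}$. We claim that
\begin{equation}\label{eq:decay}
\cI(\xi_l;\xi_{l'}\mid\xi_S,\Pi)\le\gamma^pJ_l .
\end{equation}
For $l<n\le l'$, put $i_n=\cI(\xi_l;Y_{W_n}\mid\Pi_n,\xi_{S\cap(l,n)})$. We have seen that $i_{l+1}\le J_l$. Given $\Pi_n$, the variables $Y_n^0$, $\xi_n$ and $Y_{W_{n+1}}$ are functions of $Y_{W_n}$ and fresh randomness. So the chain rule gives $i_{n+1}\le i_n$. For the same reason, the left side of \eqref{eq:decay} is at most $i_{l'}$.

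If $n-l$ is odd, then $n\notin S$ and more is true. The function
\[
v(s)=\cI\big(\xi_l;Y_{[c_n-g_n/2,\,c_n+s]}\mid\Pi_n,\xi_{S\cap(l,n)}\big),\qquad0\le s\le g_n/2,
\]
is nondecreasing and at most $i_n$. None of the records or signs in it depends on $V_n$. Hence
\[
i_{n+1}=\E\big[v((V_n+\gamma)g_n/4)-v(V_ng_n/4)\big]\le\gamma i_n .
\]
There are $p$ such $n$ between $l$ and $l'$, which proves \eqref{eq:decay}.

\smallskip\noindent{\em Counting.}
Call $l$ {\em bad} if, for some $p$ and $S$ as above, $\cI(\xi_l;\xi_{l'}\mid\xi_S)$ exceeds $\delta^p$ when computed under the conditional law given $\Pi$. By \eqref{eq:decay},
\[
\Prob(l\text{ is bad})\le J_l\sum_{p\ge1}(2\gamma/\delta)^p\le J_l .
\]
Fix a value of $\Pi$, and suppose that $n$ indices of the same parity are active and not bad. Under the conditional law, their signs satisfy Lemma~\ref{lem:matrix} with $r/16$ in place of $r$. So their matrix of joint probabilities has rank $2^n$.

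On the other hand, every $Y_l^-$ and every record in $\Pi$ precedes the time $e_K$, while every $Y_l^+$ follows it. By Proposition~\ref{prop:record}, the entries of the matrix have the form $\tr(R_{x^-}R'_{x^+})$ with $d\times d$ matrices $R_{x^-}$, $R'_{x^+}$. Hence $2^n\le d^2$.

The expected number of active indices is therefore at most $4\log_2d+\sum_lJ_l$. Since $\gamma\le r^2$, the lemma follows from \eqref{eq:J} and \eqref{eq:active}.
\end{proof}

\begin{proposition}\label{prop:kappa}
$\sum_{j\ge0}\kappa(t_j,\varepsilon t_j)\le C\log(2/\varepsilon)\log d$.
\end{proposition}

\begin{proof}
Fix $t$, $g$ and $F^\pm$ as in Definition~\ref{def:kappa}. Write $\E^0$ and $\Cov^0$ for expectation and covariance given $(\cG,Y^0,V)$. Let $D^\pm$ be the relative entropy of the law of $Y^\pm$ given $(\cG,Y^0,V)$ with respect to its law given $\cG$. The record $Y^0$ is at distance at least $g/2$ from both $Y^-$ and $Y^+$. So \eqref{eq:chain} gives $\E D^\pm\le\vartheta(g/2)-\vartheta(2t)$.

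For $M>0$, write $F^\pm=F_0^\pm+F_1^\pm$, where $F_1^\pm=F^\pm1_{\{|F^\pm|>M\}}$. Applying \eqref{eq:DV} to multiples of $F^\pm$ and to $(F_1^\pm)^2/2$ gives
\[
(\E^0F^\pm)^2\le CD^\pm,\qquad\E^0(F_1^\pm)^2\le2D^\pm+4e^{-M^2/2}.
\]
We also have $|\Cov^0(F_0^-,F_0^+)|\le M^2\alpha$, and
\[
|\Cov^0(F_1^\pm,F_0^\mp)|\le2M\,\E^0|F_1^\pm|\le2\,\E^0(F_1^\pm)^2 .
\]
The term $\Cov^0(F_1^-,F_1^+)$ is bounded by the Cauchy--Schwarz inequality. Taking $M^2=\alpha^{-1/2}$, or $M\to\infty$ if $\alpha=0$, we get $|\E^0F^-F^+|\le C(\sqrt\alpha+D^-+D^+)$. Thus
\[
\kappa(t,g)\le C\,\E\sqrt{\alpha(t,g)}+C\big(\vartheta(g/2)-\vartheta(2t)\big).
\]
Now sum over the scales. For the first term, integrate Lemma~\ref{lem:few} against $dr/(2\sqrt r)$ on $(0,1]$. For the second, each point lies in at most $C\log(2/\varepsilon)$ of the intervals $[\varepsilon t_j/2,2t_j]$.
\end{proof}

\subsection{Statistics that detect a displacement}\label{sec:stat}

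Fix $f(t)=\sqrt2\cos(\omega t+\phi)$, not identically zero. Displacing the record by $\theta$ means replacing $dY$ by $dY+\theta f\,dt$.

\begin{definition}
A {\em statistic} on an interval $I$ is a bounded measurable function $Z$ of $Y_I$ that is continuously differentiable along displacements, with a positive and bounded derivative $Z'$. It may depend on an earlier part of the record as a parameter, which is not displaced. Its {\em cost} is
\[
\ell(Z)=-\log\big(\Phi(Z)\big)'=\tfrac12Z^2+\tfrac12\log2\pi-\log Z' .
\]
\end{definition}

A statistic of small cost forces large noise in $X$.

\begin{lemma}\label{lem:unc}
Let $X(f)=\int_0^Tf\,dX$. Every statistic $Z$ on $[0,T]$ without a parameter satisfies $\E\ell(Z)\ge-\frac12\log\Var X(f)$.
\end{lemma}

\begin{proof}
We have $[X(f),Y(t)]=2\imath\int_0^tf$, so $X(f)/2$ generates the displacements. Let $U=\Phi(Z)$, an observable with values in $[0,1]$. The uncertainty relation gives $\E U'=\frac12|\langle[X(f),U]\rangle|\le(\Var X(f))^{1/2}$. Now apply Jensen's inequality.
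\end{proof}

We use four operations on statistics: summing, normalizing, clipping and mixing. For statistics $Z_1,\ldots,Z_b$ on disjoint intervals, the arithmetic-geometric mean inequality for the $Z_i'$ gives
\begin{equation}\label{eq:sum}
\ell\Big(b^{-1/2}\sum_iZ_i\Big)\le\frac1b\sum_i\ell(Z_i)-\frac12\log b+\frac1b\sum_{i<i'}Z_iZ_{i'} .
\end{equation}

\begin{lemma}[Normalizing]\label{lem:norm}
Let $Z$ be a statistic of finite expected cost with a $\cG$-measurable parameter. There is an increasing $1$-Lipschitz map $\psi:\mathbb R\to\mathbb R$, depending measurably on $\cG$, such that $\psi(Z)$ is a statistic and
\[
\E\ell(\psi(Z))\le\E\ell(Z),\qquad\E[\psi(Z)\mid\cG]=0,\qquad\|\psi(Z)\|_\cG\le4 .
\]
\end{lemma}

\begin{proof}
All expectations here are conditional on $\cG$. Let $\tau$ bound the oscillation of $Z$. Subtract the mean. This does not increase the expected cost, and it gives $|Z|\le\tau$.

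Suppose that $\E Z^{2n}>(2n-1)\E Z^{2n-2}+1$ for some $1\le n\le\tau^2$, and take the least such $n$. Apply the map $z\mapsto z-\lambda z^{2n-1}$, extended linearly outside $[-\tau,\tau]$. For a small $\lambda>0$ depending only on $\tau$, this map has derivative in $(0,1]$ and lowers the expected cost by at least $\lambda/2$. Subtract the mean again and repeat.

The cost is bounded below because $Z'$ is bounded, so the procedure stops. At that point $\E Z^{2n}\le(2n)^n$ for all $n$. This follows by induction for $n\le\tau^2$, and from $|Z|\le\tau$ otherwise. Hence $\E e^{Z^2/16}\le\sum_{n\ge0}(e/8)^n<2$.
\end{proof}

For $0\le a\le1/4$, {\em clipping at level $a$} is the map $\chi_a(z)=\Phi^{-1}\big((1-2a)\Phi(z)+a\big)$. It raises the cost by $-\log(1-2a)\le4a$. It satisfies
\begin{equation}\label{eq:clip}
\chi_a(z)^2\le\min\{z^2,\,2\log(1/a)\},\qquad0<\chi_a'\le1 .
\end{equation}

The {\em mixture} of a bounded family $z_y$ over a random $y$ is $\bar z=\Phi^{-1}(\E_y\Phi(z_y))$.

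\begin{lemma}[Mixing]\label{lem:mix}
Let $z_y$ and $v_y$ be bounded families with mixtures $\bar z$ and $\bar v$. Then
\begin{enumerate}
\item[(i)] $|\bar z-\bar v|\le\sup_y|z_y-v_y|$;
\item[(ii)] $\exp(\bar z^2/16)\le\E_y\exp(z_y^2/16)$;
\item[(iii)] if $0<\sigma^2\le1/8$ and $M=\E_y\exp((z_y-v_y)^2/\sigma^2)$, then $(\bar z-\bar v)^2\le8\sigma^2(\bar z^2+\log M+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $h\ge0$, the map $p\mapsto\Phi(\Phi^{-1}(p)+h)$ has a nonincreasing derivative. So $\E_y\Phi(z_y+h)\le\Phi(\bar z+h)$, which gives (i). The map $p\mapsto\exp(\Phi^{-1}(p)^2/16)$ has an increasing derivative, which gives (ii).

For (iii), let $h^2=2\sigma^2(\bar z^2+\log M+1)$, so that $h\ge\sigma$. Then $(|x|-h)_+\le\sigma e^{(x^2-h^2)/\sigma^2}$ for all $x$. Therefore
\[
\Phi(\bar v)\le\Phi(\bar z+h)+\frac{\sigma Me^{-h^2/\sigma^2}}{\sqrt{2\pi}}
\le\Phi(\bar z+h)+\frac{h\,e^{-\bar z^2-4h^2}}{\sqrt{2\pi}}\le\Phi(\bar z+2h).
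\]
The middle step uses $4h^2\le h^2/(2\sigma^2)$. By symmetry, $|\bar z-\bar v|\le2h$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Let $b\ge288$ be a universal integer, to be fixed in Step 2. Divide $[0,T]$ repeatedly into $b$ equal parts, down to a large depth $n$. Write $\hat I$ for the parent of an interval $I$ of this tree. For $I=[s,s+|I|]$, put $\cG_I=\sigma(Y_{\le s-|I|})$. Then $\cG_{\hat I}\subseteq\cG_I$. For the root, let $\cG_{\hat I}$ be trivial.

Let $A_I$ be the mutual information of $\cG_I$ and $Y_I$, computed under the conditional law given $\cG_{\hat I}$. It is a $\cG_{\hat I}$-measurable random variable. At the root, $A_I\le\log d$. Elsewhere $\E A_I\le\vartheta(|I|)-\vartheta(2b|I|)$, by \eqref{eq:chain}. With $I^{(k)}$ the $k$-th ancestor of $I=I^{(0)}$, define
\[
a_I=\frac18\sum_{k\ge0}2^{-k}\min\{A_{I^{(k)}},1\}\le\frac14 .
\]
This is also $\cG_{\hat I}$-measurable. If $\operatorname{av}_j$ denotes the average over the intervals of depth $j$, then
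\begin{equation}\label{eq:budget}
\sum_{j=0}^n\operatorname{av}_j\E(A_I+4a_I)\le C\log d .
\end{equation}

\smallskip\noindent{\bf Step 1: construction.}
Working up from the leaves, we define a statistic $Z_I$ on $I$ with parameter $\cG_{\hat I}$. For a leaf $I$ with middle half $I^\circ$, let
\[
W_I=\arctan\Big(\|f\|_{L^2(I^\circ)}^{-1}\int_{I^\circ}f\,dY\Big).
\]
Since the drift of $Y$ is bounded, for large $n$ we have
\begin{equation}\label{eq:leaf}
\E\ell(W_I)\le C-\log\|f\|_{L^2(I^\circ)} .
\end{equation}
For any other $I$, let $W_I$ be $b^{-1/2}$ times the sum of the statistics $Z$ of its children. In both cases we proceed as follows.
\begin{enumerate}
\item Normalize $W_I$ given $\cG_I$, and clip at level $a_I$. Call the result $\tilde W_I=\tilde W_I(y,Y_I)$, where $y$ is the past record generating $\cG_I$.
\item Keeping $Y_I$ fixed, mix $\tilde W_I$ over $y$ drawn from its conditional law given $\cG_{\hat I}$. Call the result $\bar W_I$. It is a statistic, by Lemma~\ref{lem:mix}(i) and dominated convergence.
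\item Normalize $\bar W_I$ given $\cG_{\hat I}$. The result is $Z_I$.
\end{enumerate}
Given $\cG_{\hat I}$, we call the product of the laws of $y$ and $Y_I$ the {\em product law}. Under it, the ratio $\Phi(\tilde W_I)'/\Phi(\bar W_I)'$ has mean $1$. So by \eqref{eq:DV}, mixing raises the expected cost by at most $\E A_I$. Hence
\begin{equation}\label{eq:step}
\E\ell(Z_I)\le\E\ell(W_I)+\E(A_I+4a_I).
\end{equation}
Also, by \eqref{eq:clip} and because $Z_I$ is centered,
\begin{equation}\label{eq:sup}
Z_I^2\le8\log(1/a_I)\quad\text{for every value of }Y_I .
\end{equation}

\smallskip\noindent{\bf Step 2: the ends of an interval have little influence.}
Choose one end of $I$, and let $I_k$ be the descendant $k$ generations below $I$ at that end. Define $Z_I^k$ by repeating the construction with $Z_{I_k}$ replaced by $0$. All normalizing maps, clipping levels and mixing laws are kept unchanged. Define $W_I^k$, $\tilde W_I^k$ and $\bar W_I^k$ in the same way. Thus $Z_I^0=0$. If $I_k$ would lie below the leaves, put $Z_I^k=Z_I$. In all cases, $Z_I^k$ does not depend on the record within $b^{-k}|I|$ of the chosen end. We claim that, for a suitable universal $b$,
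\begin{equation}\label{eq:influence}
\|Z_I-Z_I^k\|_{\cG_{\hat I}}\le4b^{-k/4}\qquad\text{for all }I\text{ and }k\ge0 .
\end{equation}

For $k=0$ this is Lemma~\ref{lem:norm}. Let $k\ge1$, assume the claim for $k-1$, and suppose that $I_k$ exists. Put
\[
F=\tilde W_I-\tilde W_I^k,\qquad\sigma=6b^{-(k+1)/4},\qquad\Lambda=-\log\min\{A_I,1\}.
\]
Note that $\sigma^2\le1/8$. We have $W_I-W_I^k=b^{-1/2}(Z_{I_1}-Z_{I_1}^{k-1})$, and normalizing and clipping are $1$-Lipschitz. Together with Lemma~\ref{lem:norm} and \eqref{eq:clip}, this gives
\begin{equation}\label{eq:true}
\|F\|_{\cG_I}\le\sigma,\qquad\|\tilde W_I\|_{\cG_I}\le4 .
\end{equation}

We also need pointwise bounds. For every past record extending the given value of $\cG_{\hat I}$, we have $a_{I_k}\ge2^{-k-3}e^{-\Lambda}$. So $Z_{I_k}^2\le8(k+3+\Lambda)$ by \eqref{eq:sup}. On the way from $I_k$ to $I$, each sum multiplies a change by $b^{-1/2}$, and no other operation increases its supremum. Hence
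\begin{equation}\label{eq:point}
F^2\le8b^{-k}(k+3+\Lambda)\le\sigma^2(1+\Lambda/2),\qquad\tilde W_I^2\le2(3+\Lambda)\le16(1+\Lambda/2).
\end{equation}

Now condition on $\cG_{\hat I}$. By Pinsker's inequality, the true law of $(y,Y_I)$ and the product law differ by at most $e^{-\Lambda/2}$ on any event. By \eqref{eq:true} and \eqref{eq:point}, both $e^{F^2/\sigma^2}$ and $e^{\tilde W_I^2/16}$ therefore have mean at most $2+e<5$ under the product law. (If $A_I=0$, the two laws coincide.) Thus $M=\E_ye^{F^2/\sigma^2}$ has mean at most $5$. So does $e^{\bar W_I^2/16}$, by Lemma~\ref{lem:mix}(ii). Lemma~\ref{lem:mix}(iii) gives
\[
(Z_I-Z_I^k)^2\le(\bar W_I-\bar W_I^k)^2\le8\sigma^2(\bar W_I^2+\log M+1).
\]
By H\"older's inequality, $\|Z_I-Z_I^k\|_{\cG_{\hat I}}\le C_1b^{-(k+1)/4}$, where $C_1$ does not depend on $b$ or $k$. Fixing $b\ge(C_1/4)^4$ proves \eqref{eq:influence}.

\smallskip\noindent{\bf Step 3: the cross terms.}
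Let $Z_i$ and $Z_{i'}$, with $i<i'$, be the statistics of two children of $I$. They are centered given $\cG_I$. Apply Step 2 at the right end of the first child and at the left end of the second. Then $\E Z_iZ_{i'}$ is the finite sum
\[
\sum_{k\ge1}\E\Big[\Cov(Z_i^k-Z_i^{k-1},Z_{i'}^k\mid\cG_I)+\Cov(Z_i^{k-1},Z_{i'}^k-Z_{i'}^{k-1}\mid\cG_I)\Big].
\]
Place the time origin at the right end of the $i$-th child. After centering, the $k$-th term has the form in Definition~\ref{def:kappa}, with $t=(1+i/b)|I|$ and $g=b^{-k-1}|I|$. By \eqref{eq:influence},
\[
|\E Z_iZ_{i'}|\le C\sum_{k\ge1}b^{-k/4}\,\kappa\big((1+i/b)|I|,\,b^{-k-1}|I|\big).
\]
For fixed $i$ and $k$, the ratio $g/t$ is the same at all depths. Proposition~\ref{prop:kappa} therefore gives
\begin{equation}\label{eq:cross}
\sum_{j<n}\operatorname{av}_j\frac1b\sum_{i<i'}|\E Z_iZ_{i'}|\le C\sum_{k\ge1}k\,b^{-k/4}\log d\le C\log d .
\end{equation}

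\smallskip\noindent{\bf Step 4: conclusion.}
Iterate \eqref{eq:sum} and \eqref{eq:step} from the root to the leaves, and use \eqref{eq:budget}, \eqref{eq:leaf} and \eqref{eq:cross}. With Lemma~\ref{lem:unc}, this yields
\[
-\log\Var X(f)\le2\,\E\ell(Z_{[0,T]})\le C\log d-\operatorname{av}_n\log\big(b^n\|f\|^2_{L^2(I^\circ)}\big).
\]
The depth $n$ can be chosen independently of $\phi$, and we average over $\phi\in[0,2\pi]$. The mean of $\log(2\cos^2\phi)$ is $-\log2$, and $b^n|I^\circ|=T/2$. By concavity, the last logarithm therefore has mean at least $\log(T/4)$. The mean of $\Var X(f)$ is $T\cS_T(\omega)$. Jensen's inequality now gives $-\log\cS_T(\omega)\le C\log d+\log4$. Since $d\ge2$, the theorem follows. \qed

\section{Application: The number of levels needed to model a linear squeezer}\label{sec:app}

We now show that the polynomial form of Theorem~\ref{thm:main} is correct, by truncating a standard linear system.

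\begin{example}\label{ex:opo}
Let $[q,p]=2\imath$, $\gamma>1$ and $\nu=(\gamma+\gamma^{-1})/2$. Consider the oscillator with
\[
L=\sqrt{\nu/2}\,\big(\gamma^{-1/2}q+\imath\gamma^{1/2}p\big),\qquad H=\tfrac18(\gamma^{-1}-\gamma)(qp+pq).
\]
This is the parametric oscillator of \cite{CG84} after a symplectic transformation. The quadratures $q$ and $p$ decay at rates $\gamma$ and $\gamma^{-1}$. The steady state $\rho$ is thermal with covariance matrix $\nu I_2$. Its number distribution is geometric with ratio $((\gamma-1)/(\gamma+1))^2\le e^{-4/\gamma}$.

Put $\chi=L\rho+\rho L^\dag$. Its Wigner function is a multiple of the $q$-derivative of that of $\rho$. Direct calculation gives
\begin{equation}\label{eq:opo}
\cL\rho=0,\qquad\cL\chi=-\gamma\chi,\qquad\tr\chi=0,\qquad2\tr[(L+L^\dag)\chi]=\gamma^{-3}-\gamma .
\end{equation}
The standard formula for the homodyne spectrum of a system that relaxes to its steady state is \cite{WM10}
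\begin{equation}\label{eq:spec}
\cS(0)=1+2\int_0^\infty\tr\big[(L+L^\dag)e^{t\cL}(\chi-\rho\tr\chi)\big]\,dt .
\end{equation}
Here it gives $\cS(0)=\gamma^{-4}$. As $\gamma\to1$, the steady state becomes pure and the system becomes passive, in agreement with \cite{TN14}.
\end{example}

\begin{proposition}\label{prop:upper}
For each $d\ge2$ there is a $d$-level system with $\cS(0)\le C(\log d/d)^4$.
\end{proposition}

\begin{proof}
We may assume that $d$ is large. Let $2\le\gamma\le d$. Compress $L$ and $H$ of Example~\ref{ex:opo} to the first $d$ number states, and let $\cL_d$ be the resulting generator. Let $\rho^0$ be the normalized compression of $\rho$, and form $\chi^0$ from $\rho^0$ and the compressed $L$. The matrices of $L$ and $H$ are banded, with polynomially growing entries, and $\rho$ has geometric tails. So \eqref{eq:opo} holds for $\cL_d$, $\rho^0$ and $\chi^0$ up to errors $O(d^Ce^{-4d/\gamma})$ in trace norm.

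Add channels that reset the system to $\rho^0$ at rate $\mu=\gamma^{-3}$. Their coupling operators are $(\mu\rho^0_{ii})^{1/2}|i\rangle\langle j|$. On traceless matrices the new generator is $\cL_d-\mu$, and its unique steady state is $\mu(\mu-\cL_d)^{-1}\rho^0$. The resolvent $(\mu-\cL_d)^{-1}$ has norm at most $1/\mu\le d^3$. Hence, up to errors of the same form, the steady state is $\rho^0$ and $(\mu-\cL_d)^{-1}\chi^0=\chi^0/(\gamma+\mu)$. By \eqref{eq:spec},
\[
\cS(0)=1+\frac{\gamma^{-3}-\gamma}{\gamma+\mu}+O(d^Ce^{-4d/\gamma})\le2\gamma^{-4}+O(d^Ce^{-4d/\gamma}).
\]
Now take $\gamma=d/(C'\log d)$ with $C'$ large.
\end{proof}

\begin{corollary}
For $0<s\le1/2$, let $d(s)$ be the least dimension of a finite-level system whose steady-state spectrum satisfies $\cS(\omega)\le s$ at some frequency. Then
\[
s^{-1/c_*}\le d(s)\le Cs^{-1/4}\log(1/s).
\]
The supremum of the steady-state squeezing over finite-level systems of $N$ qubits lies between $12N-O(\log N)$ and $(10\log_{10}2)\,c_*N$ decibels.
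\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main} and Proposition~\ref{prop:upper}. For the second statement, take $d=2^N$.
\end{proof}

In particular, suppose that a linear system has output noise $s$ at some frequency. Any finite-level model that reproduces this value within a factor of two needs at least $(2s)^{-1/c_*}$ levels, whatever method is used to construct it.

\section{Conclusion}\label{sec:conc}

A pure steady state rules out squeezing. We have shown that, for finite-level Markov systems with vacuum inputs, a steady state of rank $d$ rules out noise suppression by more than a fixed power of $d$. A truncated parametric oscillator attains the fourth power up to logarithms. The attainable squeezing in decibels is therefore proportional to the number of qubits, up to constant factors.

Our argument gives a large exponent, which we have not tried to compute. We expect the best exponent to be $4$, but have not proved this. The proof uses the exact rank of the steady state, so it also leaves open whether a similar bound holds for a nonlinear oscillator constrained only in its mean photon number.

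\end{document}
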